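\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hn}{H_{\mathrm{net}}}

\title{\bf A global converse theorem for interconnections of nonlinear
input-output Hamiltonian systems with dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
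Van der Schaft showed that two linear systems are input-output Hamiltonian
systems with dissipation (IOHD systems) if their positive feedback
interconnection is a minimal IOHD system, and asked for a nonlinear
extension. This paper gives such an extension for networks of smooth
input-affine systems without feedthrough, coupled through the gradient of a
function of the outputs, with an external input at every port. If the network
is IOHD, then so is a given subsystem, provided each of the other subsystems
has one equilibrium whose linearization has no uncontrollable eigenvalue on
the imaginary axis. Although this hypothesis is local, the resulting
Hamiltonian and structure matrices are smooth on the whole state manifold. No
convexity, definiteness, growth or observability assumption is made. As in the
original definition of IOHD systems, the Jacobi identity is not imposed.
Finally, examples show that no point of the imaginary axis can be exempted
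from the hypothesis, and that nonlinear minimality cannot replace it.
\end{abstract}

\section{Input-output Hamiltonian systems with dissipation}

Consider a nonlinear system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad y=C(x),\qquad u,y\in\R^m,
\end{equation}
on an $n$-dimensional manifold $\X$. All data are smooth, meaning $C^\infty$.
Gradients are column vectors, and $\nabla C$ is the $n\times m$ matrix of the
gradients of the components of $C$. We write $\sym K=\frac12(K+K^T)$ and call
$K$ \emph{dissipative} if $\sym K\le0$. Equivalently, $K=J-R$ with $J=-J^T$
and $R=R^T\ge0$.

\begin{definition}[\cite{vds11,vds16}]
The system \eqref{sys} is an \emph{IOHD system} with \emph{Hamiltonian}
$H\in C^\infty(\X)$ if there is a smooth dissipative \emph{structure matrix}
$K(x):T_x^*\X\to T_x\X$ such that
\[
f(x)+g(x)u=K(x)\bigl(\nabla H(x)-\nabla C(x)u\bigr)
\qquad\text{for all }x\in\X,\ u\in\R^m .
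\]
\end{definition}

No Jacobi identity is required of $J$. In \cite{vds11} it was shown that the
minimal linear IOHD systems with positive definite Hamiltonian correspond to
the negative imaginary systems of \cite{lp}; see \cite{angeli} for the related
counterclockwise systems. It was also shown there that positive feedback
interconnection preserves the IOHD property. Subsequently, in
\cite[Proposition 3.1]{vds16}, a converse was obtained: two \emph{linear}
systems are IOHD if their positive feedback interconnection is a
\emph{minimal} IOHD system. The nonlinear case was posed in \cite{vds16} as an
open problem, and we are not aware of a later solution.

For passivity, the corresponding converse was proved in \cite{kerber} in state
space form and in \cite[Theorem 3]{khong} for input-output maps. The proof in
\cite{khong} undoes the feedback and sets the input of one subsystem to zero,
and our argument starts in the same way. However, this step only yields a
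dissipation inequality, and such an inequality need not come from a
dissipative structure matrix; see \cite{karsai} and Remark~\ref{rem:frozen}.
In \cite{egs} nonlinear port-Hamiltonian systems were decoupled under the
assumptions that the Hamiltonian is separable and that the diagonal blocks of
the structure matrices depend on the corresponding substates only. Here,
properties of this kind are part of the conclusion. The converse theorems of
\cite{kzl} concern a different question, namely the necessity of the negative
imaginary property for robust stability.

In our result, minimality is replaced by the following condition.

\begin{definition}
A pair $(\bar x,\bar u)$ with $f(\bar x)+g(\bar x)\bar u=0$ is an
\emph{equilibrium} of \eqref{sys}, and $\bar x$ is an \emph{equilibrium
state}. The equilibrium is \emph{admissible} if the linearization $(A,B)$ at
$(\bar x,\bar u)$ satisfies
\begin{equation}\label{rank}
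\rank\begin{bmatrix}sI-A&B\end{bmatrix}=n
\qquad\text{for all $s$ on the imaginary axis}.
\end{equation}
\end{definition}

For instance, an equilibrium is admissible if its linearization is
stabilizable or if it is hyperbolic. Section~\ref{sec:net} develops the
algebraic part of the argument and treats linear networks.
Section~\ref{sec:conv} proves the nonlinear converse under the admissibility
hypothesis, and Section~\ref{sec:ex} shows that it fails without it.

\section{Interconnection of IOHD systems}\label{sec:net}

Consider systems $\Sigma_j=(f_j,g_j,C_j)$, $j=1,\dots,N$, of the form
\eqref{sys} on manifolds $\X_j$. Their \emph{product} is the uncoupled system
with stacked state, input $u$ and output $y=C(x)$. For a smooth function
$\Psi$ of the stacked output, the \emph{network} is defined by
\begin{equation}\label{net}
u=\nabla\Psi(y)+e,
\end{equation}
and has input $e$ and output $y$. Positive feedback interconnection is the
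case $N=2$, $\Psi=y_1^Ty_2$. The two graph interconnections of
\cite[Section IV]{vds16} correspond to other quadratic functions $\Psi$. We
will use the following fact about static gradient feedback, which is
essentially \cite[Remark 2.3]{vds16}.

\begin{proposition}\label{prop:loop}
The network is IOHD with structure matrix $K$ and Hamiltonian $\Hn$ if and
only if the product is IOHD with structure matrix $K$ and Hamiltonian
$\Hn+\Psi\circ C$.
\end{proposition}

\begin{proof}
If $u$ and $e$ are related by \eqref{net}, then
$\nabla\Hn-\nabla C\,e=\nabla(\Hn+\Psi\circ C)-\nabla C\,u$.
\end{proof}

\subsection{Singling out one subsystem}\label{sec:setup}

Let the network be IOHD. Fix $i$, and suppose that each $\Sigma_j$, $j\ne i$,
has an admissible equilibrium $(\bar x_j,\bar u_j)$. We drop the index from
$\Sigma_i$ and write it as \eqref{sys}. The product of the other subsystems is
denoted by $(\hat f,\hat g,\hat C)$. It has an admissible equilibrium, which we
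write as $(0,\hat u)$ in local coordinates $z\in\R^k$. By \eqref{rank} and pole
placement there is a matrix $F$ such that $z=0$ is a hyperbolic zero of
\[
v(z):=\hat f(z)+\hat g(z)(\hat u+Fz).
\]
Let $H(x,z)$ be the Hamiltonian of the full product given by
Proposition~\ref{prop:loop}, minus $\hat u^T(\hat C(z)-\hat C(0))$. Put
\[
b(z)=\nabla\hat C(z)Fz,\qquad p_z=\nabla_xH(x,z),\qquad
w_z=\nabla_zH(x,z)-b(z),\qquad K_z=K(x,z),
\]
where the dependence on $x$ is suppressed. Then $b(0)=v(0)=0$, and
\begin{equation}\label{basic}
K_z\begin{bmatrix}p_z-\nabla C\,u\\ w_z\end{bmatrix}
=\begin{bmatrix}f+gu\\ v(z)\end{bmatrix}
\end{equation}
for all $x\in\X$, all $u$, and all $z$ in the coordinate neighborhood. We call
$H_0(x):=H(x,0)$ the \emph{frozen Hamiltonian}. It is the Hamiltonian of the
product with $x_j=\bar x_j$ substituted for all $j\ne i$.

\begin{remark}\label{rem:frozen}
Taking $z=0$ in \eqref{basic} gives $\frac{d}{dt}H_0\le u^T\dot y$ along
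$\Sigma_i$. Nevertheless, $H_0$ need not be a Hamiltonian for $\Sigma_i$. For
example, the product of the systems $\dot x=x$ and $\dot z=-z$, without ports,
has the Hamiltonian $xz$, for which $H_0=0$. The obstacle is the term $w_0$ in
\eqref{basic}, which has to be eliminated.
\end{remark}

\subsection{Averaging and elimination}\label{sec:elim}

We will average \eqref{basic} over $z$. Write $Y_z$ for the column vector with
blocks $p_z-p_0$, $w_z$ and $v(z)$.

\begin{lemma}\label{lem:avg}
Fix $x$. Let $\mu$ be a probability measure on a finite disjoint union of
compact subsets of the coordinate neighborhood, and let $p=\int p_z\,d\mu$. Let
$\zeta\in\R^q$, and let $X$ be a bounded measurable matrix function on this
union, with block rows $\Pi,W,V$, such that $X\zeta=Y_z$ for $\mu$-almost all
$z$. Define
\[
\Gamma=\begin{bmatrix}I&\Pi-\int\Pi\,d\mu\\0&W\end{bmatrix},\qquad
M=\int W^TV\,d\mu,\qquad
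L=\int\Gamma^TK_z\Gamma\,d\mu-\diag(0,M).
\]
If $\sym M\ge\Lambda$ for a diagonal matrix $\Lambda\ge0$, then
\begin{equation}\label{L}
L\begin{bmatrix}p-\nabla C\,u\\ \zeta\end{bmatrix}
=\begin{bmatrix}f+gu\\0\end{bmatrix}\quad\text{for all }u,
\qquad \sym L\le-\diag(0,\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Gamma$ maps $(p-\nabla C\,u,\zeta)$ to $(p_z-\nabla C\,u,w_z)$.
By \eqref{basic}, $K_z$ maps this vector to $(f+gu,V\zeta)$. Multiplying by
$\Gamma^T$ and integrating gives $(f+gu,M\zeta)$, because $f+gu$ is independent
of $z$ and the upper right block of $\Gamma$ has mean zero. The inequality
holds since $\Gamma^TK_z\Gamma$ is dissipative.
\end{proof}

The last $q$ indices in \eqref{L} are \emph{auxiliary}. They can be eliminated
by Schur complements, as is customary for internal port variables; cf.\
\cite{cervera}. Indeed, take a set of auxiliary indices on which $\Lambda$ is
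positive. The corresponding principal block of $L$ is invertible, and its
Schur complement satisfies \eqref{L} with these indices removed. The equation
follows by Gaussian elimination. The inequality follows because the quadratic
form of the Schur complement at any vector equals that of $L$ at an extension
of this vector. An auxiliary index whose row and column vanish can simply be
deleted. When no auxiliary index is left, we have a dissipative matrix $K_i$
with
\begin{equation}\label{goal}
K_i\,(p-\nabla C\,u)=f+gu\qquad\text{for all }u.
\end{equation}

For linear systems it is enough to take a point mass for $\mu$.

\begin{proposition}\label{prop:lin}
Let the systems $\Sigma_j=(A_j,B_j,C_j)$ be linear, and let $\Psi$ be a
quadratic form. Suppose that the network is IOHD with a constant structure
matrix and a quadratic form $\Hn$, possibly singular or indefinite. If
$(A_j,B_j)$ satisfies \eqref{rank} for all $j\ne i$, then $\Sigma_i$ is IOHD
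with a constant structure matrix and a quadratic Hamiltonian. This Hamiltonian
can be chosen positive definite if the Hamiltonian $H_0$ frozen at the origin
is positive definite.
\end{proposition}

\begin{proof}
Use the zero equilibria. Then $v(z)=\hat Az$ and $b(z)=\hat Bz$, and $H$ has a
constant Hessian with blocks $Q_{11},Q_{12},Q_{21},Q_{22}$. Splitting $\hat A$
into its stable and antistable parts gives an invertible symmetric $P$ with
$P\hat A+\hat A^TP<0$. For large $\lambda$ put
$z_*=-(Q_{22}+\lambda P)^{-1}Q_{21}x$, and apply Lemma~\ref{lem:avg} with
\[
\mu=\delta_{z_*},\qquad\zeta=z_*,\qquad\Pi=Q_{12},\qquad
W=-(\lambda P+\hat B),\qquad V=\hat A .
\]
The matrix $L$ is constant, and $\sym M>0$ for large $\lambda$. Hence
\eqref{goal} holds with a constant $K_i$ and with $p=Q_ix$, where
$Q_i=Q_{11}-Q_{12}(Q_{22}+\lambda P)^{-1}Q_{21}$. This matrix is symmetric and
tends to $Q_{11}$ as $\lambda\to\infty$.
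\end{proof}

The subsystems of a minimal linear network are controllable, so
Proposition~\ref{prop:lin} contains the converse result of \cite{vds16}.

\section{A nonlinear converse result}\label{sec:conv}

The main result of the paper is the following.

\begin{theorem}\label{thm}
Suppose that the network \eqref{net} is an IOHD system. Fix $i$, and suppose
that every $\Sigma_j$, $j\ne i$, has an admissible equilibrium. Then $\Sigma_i$
is an IOHD system on the whole of $\X_i$.

More precisely, let $H_0$ be the Hamiltonian frozen at these equilibria. There
is a smooth function $\Delta:\X_i\to[-1,1]$ such that $H_0+\epsilon\Delta$ is a
Hamiltonian for $\Sigma_i$ for every $\epsilon\in(0,1]$. Both $\Delta$ and
$\nabla\Delta$ vanish at every equilibrium state of $\Sigma_i$.
\end{theorem}

For $P>0$, the Hamiltonian in Proposition~\ref{prop:lin} is the minimum over
$z$ of $H$ plus a quadratic penalty, that is, a Moreau envelope
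\cite{moreau}. For nonlinear $H$ and noncompact $\X_i$ this minimum may be
nonsmooth for every weight of the penalty. Smoothing of storage functions is a
delicate matter, cf.\ \cite{rs}, and here the structure matrix has to be
smooth as well. We therefore first construct a smooth substitute for the
envelope. It uses the classical log-integral-exp approximation of a minimum,
with a smoothing parameter that is determined implicitly. The following lemma
will control the errors.

For a smooth function $\alpha\ge0$ on an open subset of $\R^n$, let
$\I(\alpha)$ be the set of smooth functions whose partial derivatives of all
orders, including order zero, are locally $O(\alpha^{1-\delta})$ for every
$\delta\in(0,1)$. This set is an ideal in the ring of smooth functions.

\begin{lemma}\label{lem:quot}
Let $\phi_1,\phi_2,\phi_3\in\I(\alpha)$, with $|\phi_3|\ge c\alpha$ for some
$c>0$. Then $\phi_1\phi_2/\phi_3$, extended by zero where $\alpha=0$, is
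smooth.
\end{lemma}

\begin{proof}
Where $\alpha>0$, each derivative of the quotient is a finite sum of fractions
with $l+2$ factors from $\I(\alpha)$ in the numerator and $\phi_3^{l+1}$ in the
denominator, $l\ge0$. It is therefore locally $O(\alpha^{3/4})$. If
$\alpha(x')=0$, then $\alpha(x)=O(|x-x'|^2)$ because $\alpha\ge0$. Hence each
derivative, extended by zero, is $O(|x-x'|^{3/2})$, and so is differentiable at
$x'$ with derivative zero. The claim follows by induction on the order.
\end{proof}

\subsection{A smooth envelope}

In the next lemma $\Xi$ denotes an arbitrary smooth function of $(x,z)$, and
$|\nu|$ is the total mass of a measure $\nu$.

\begin{lemma}\label{lem:env}
Let $U$ be a neighborhood of $0\in\R^k$, and let $h$ be smooth on $\X\times U$
with $h(x,0)=0$. Let $v,b:U\to\R^k$ be smooth, vanish at $0$, and satisfy
\begin{equation}\label{contr}
z^Tv(z)\le-2c|z|^2,\qquad\bigl(\tfrac12z+b(z)\bigr)^Tv(z)\le0
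\end{equation}
for some $c>0$. Put $w=\nabla_zh-b$. Then there are smooth functions $T\ge0$,
$\alpha\ge0$ and $\beta$ on $\X$, and for each $x$ a probability measure
$\gamma$ and a finite positive measure $\nu$ (possibly zero) on a fixed closed
ball $\B\subset U$, with the following properties.
\begin{enumerate}
\item[(a)] The functions $\int\Xi\,d\gamma$ and $\int\Xi\,d\nu$ are smooth in
$x$, and
\[
\beta\,\nabla T=-\int\nabla_xh\,d(\gamma+\nu),\qquad\beta\ge2+|\nu|.
\]
\item[(b)] The integral $\int w^Tv\,d(\gamma+\nu)$ is positive where $T>0$ and
zero where $T=0$. Moreover, $\int w^Tv\,d\nu\ge\alpha$.
\item[(c)] If $T(x^0)=0$, then $\alpha(x^0)=0$, and near $x^0$ there is a
smooth map $z_*(x)$ with $z_*(x^0)=0$ and $\nabla_zh(x,z_*)=-z_*$. Near $x^0$,
the functions $\int\Xi\,d\nu$ and $\int\Xi\,d\gamma-\Xi(x,z_*)$ belong to
$\I(\alpha)$, and the second one is $O(\alpha^2)$.
\end{enumerate}
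\end{lemma}

\begin{proof}
\emph{Step 1: construction.}
Choose $\kappa>0$ and a small ball $\B=\{|z|\le r\}$ in the interior of $U$
such that $|\dv v|\le\kappa$ on $\B$ and $12cr^{-6}\ge\kappa+1$. Let $\chi$ be a
smooth radial probability density on $\R^k$, nonincreasing in $|z|$ and
positive exactly for $|z|<r$. Put $\rho(z)=\chi(z)\exp(|z|^{-6})$ for $z\ne0$.
By \eqref{contr} we have $v^T\nabla\chi\ge0$, and hence
\begin{equation}\label{div}
\dv(\chi v)\ge-\kappa\chi,\qquad
\dv(\rho v)\ge(12c|z|^{-6}-\kappa)\rho\ge\rho .
\end{equation}
Define the smooth nondecreasing functions
\[
\theta(s)=\exp(s^2-s^{-8})\quad(s>0),\qquad
\tau(t)=\tau_0\exp(-t^{-9})\quad(t>0),
\]
both equal to zero for nonpositive arguments. Since $t^{-l}\exp(-t^{-9})$ is
bounded on $(0,\infty)$ for each $l\ge0$, we can fix $\tau_0>0$ so small that
for all $t>0$, with $\tau=\tau(t)$,
\begin{equation}\label{tau}
\kappa\tau<\min\{1,t/2\},\qquad 8\tau\le t,\qquad
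\Bigl(\frac{c}{2\kappa\tau}\Bigr)^3\ge\frac1{4\tau^2}+\Bigl(\frac4t\Bigr)^8 .
\end{equation}
For $t\ge0$ and $\tau>0$ set
\begin{align*}
\Phi&=h+\tfrac12|z|^2,& D(x,\tau)&=\tau\log\int e^{-\Phi/\tau}\chi\,dz,\\
S&=-t-h-\tfrac14|z|^2,& a(x,t)&=\int\theta(S)\rho\,dz .
\end{align*}
The number $D$ is the logarithm of the $L^{1/\tau}(\chi\,dz)$ mean of
$e^{-\Phi}$. It is therefore nonincreasing in $\tau$, with limit
$D(x,0):=d(x):=-\min_{\B}\Phi(x,\cdot)\ge0$ as $\tau\downarrow0$.

For $x$ in a compact set and $t\ge0$ we have $S\le\ell|z|$ on $\B$, for some
constant $\ell>0$. As $|z|^{-8}$ dominates $|z|^{-6}$ near zero,
$\theta(S)^\delta\rho$ is bounded for every $\delta>0$. Also, for
$\delta\in(0,\frac12)$ and $s\le\ell r$, each derivative $\theta^{(l)}(s)$ is
$O(\theta(s)^{1-\delta})$. Thus $\int\Xi\,\theta^{(l)}(S)\rho\,dz$ is smooth in
$(x,t)$ up to $t=0$. By H\"older's inequality, this integral and each of its
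derivatives are locally bounded by a constant times
\begin{equation}\label{holder}
\int\theta(S)^{1-\delta}\rho\,dz\le
a^{1-2\delta}\Bigl(\int\theta(S)^{1/2}\rho\,dz\Bigr)^{2\delta}
=O\bigl(a(x,t)^{1-2\delta}\bigr).
\end{equation}

Consider now the equation
\begin{equation}\label{T}
G(x,t):=2t-a(x,t)-D(x,\tau(t))=0,\qquad t\ge0 .
\end{equation}
The function $G(x,t)-2t$ is continuous and nondecreasing in $t$, and
$G(x,0)\le0$. Hence \eqref{T} has a unique solution $t=T(x)$. It is zero exactly
when $a(x,0)=d(x)=0$, that is, on the closed set
\[
Z=\{x:\ \Phi(x,z)\ge\tfrac14|z|^2\text{ for all }z\in\B\}.
\]
With $S$ and $\tau$ evaluated at $t=T(x)$, define
\[
\alpha=a(x,T(x)),\qquad d\nu=\theta'(S)\rho\,dz,\qquad
d\gamma=e^{-(\Phi+D)/\tau}\chi\,dz\quad(x\notin Z).
\]
For $x\in Z$ let $\gamma=\delta_0$. Note that $\alpha=0$ and $\nu=0$ on $Z$.

\smallskip
\emph{Step 2: proof of (a).}
The function $G$ is smooth for $t>0$, with $\partial_tG\ge2$. Therefore $T$ and
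the integrals in (a) are smooth outside $Z$.

Let $x^0\in Z$. Then $0$ is the unique minimizer of $\Phi(x^0,\cdot)$ on $\B$,
and the Hessian there is at least $\frac12I$. For $x$ near $x^0$ the minimizer
$z_*(x)$ is thus unique, nondegenerate and smooth in $x$. It satisfies
$\nabla_zh(x,z_*)=-z_*$ and vanishes on $Z$. In particular, $d$ is smooth near
$x^0$. Following Laplace's method, put
\[
E_\Xi(x,\eta)=\eta^{-k}\int\Xi\,e^{-(\Phi+d)/\eta^2}\chi\,dz,\qquad\eta>0,
\]
and split the integral with a cutoff function equal to one near $z=0$. In the
outer part, $\Phi+d$ is bounded below by a positive constant, so this part
tends to zero with all its derivatives as $\eta\downarrow0$. In the inner part,
the Morse lemma with parameters gives coordinates $\tilde z$, smooth in
$(x,z)$, in which $\Phi+d=|\tilde z|^2$. After rescaling, this part becomes
$\int\tilde\Xi(x,\eta\tilde z)e^{-|\tilde z|^2}d\tilde z$, where $\tilde\Xi$ is
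smooth and compactly supported in its second argument. It follows that $E_\Xi$
is smooth up to $\eta=0$, and that
\begin{equation}\label{laplace}
E_\Xi(x,0)=\Xi(x,z_*)E_1(x,0),\qquad E_1(x,0)>0 .
\end{equation}
Furthermore,
\[
D(x,\eta^2)=d(x)+k\eta^2\log\eta+\eta^2\log E_1(x,\eta).
\]
For $\eta=\sqrt{\tau(t)}$, both $\eta$ and $\eta^2\log\eta$ are smooth functions
of $t\ge0$. Hence, near $(x^0,0)$, the function $G$ is smooth up to $t=0$, and
it extends smoothly to $t<0$. Since $0\le2T(x)\le a(x,0)+d(x)\to0$ as $x\to x^0$,
the implicit function theorem shows that $T$ is smooth near $x^0$. So are
$\alpha$, $\int\Xi\,d\nu$ and
\begin{equation}\label{gibbs}
\int\Xi\,d\gamma=\frac{E_\Xi(x,\eta(x))}{E_1(x,\eta(x))},\qquad
\eta(x):=\sqrt{\tau(T(x))}.
\end{equation}
Put $\beta=\partial_tG(x,T(x))$. At $t=T(x)$ we have $\partial_ta=-|\nu|$ and
$\nabla_xG=\int\nabla_xh\,d(\gamma+\nu)$. Thus $\beta\ge2+|\nu|$, and
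differentiating $G(x,T(x))=0$ completes the proof of (a).

\smallskip
\emph{Step 3: proof of (b).}
On $Z$ all quantities in (b) vanish. Let $x\notin Z$, so that $\theta(S)$
vanishes near $z=0$. We have
\[
w=-\nabla_zS-(\tfrac12z+b)=\nabla_z\Phi-(z+b),
\]
and \eqref{contr} implies
\begin{equation}\label{zb}
-(z+b)^Tv\ge c|z|^2 .
\end{equation}
Integration by parts, together with \eqref{contr}, \eqref{div} and \eqref{zb},
yields
\begin{align*}
\int w^Tv\,d\nu&\ge\int\theta(S)\dv(\rho v)\,dz\ge\alpha,\\
\int w^Tv\,d\gamma&\ge\tau\int e^{-(\Phi+D)/\tau}\dv(\chi v)\,dz
+c\int|z|^2d\gamma\ge-\kappa\tau+c\int|z|^2d\gamma .
\end{align*}
It remains to show that $\alpha+c\int|z|^2d\gamma>\kappa\tau$.

Suppose not. Then $\alpha\le\kappa\tau<\min\{1,T/2\}$, so \eqref{T} gives
$D\ge3T/2$. By Markov's inequality, the set
$\B'=\{z\in\B:|z|^2\le2\kappa\tau/c\}$ has $\gamma(\B')\ge\frac12$. Since
$S\ge-T-\Phi$, we obtain
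\[
\int_{\B'}e^{S/\tau}\chi\,dz\ge e^{(D-T)/\tau}\gamma(\B')
\ge\tfrac12e^{T/(2\tau)} .
\]
The points with $S\le T/4$ contribute at most $e^{T/(4\tau)}$. As $T\ge8\tau$,
the integral over $\B''=\B'\cap\{S>T/4\}$ is at least $1$. On $\B''$, the last
inequality in \eqref{tau} gives
\[
\frac S\tau\le S^2+\frac1{4\tau^2}\le S^2-S^{-8}+|z|^{-6},
\]
so that $e^{S/\tau}\chi\le\theta(S)\rho$ there. Hence $\alpha\ge1$, a
contradiction.

\smallskip
\emph{Step 4: proof of (c).}
The map $z_*$ was constructed in Step 2. By \eqref{holder} and the chain rule,
$\int\Xi\,d\nu\in\I(\alpha)$. We claim that for some constant $c_1$,
\begin{equation}\label{lower}
\alpha\ge\exp(-c_1T^{-8})\qquad\text{for $x\notin Z$ near $x^0$}.
\end{equation}
This is clear if $\alpha\ge T/2$. Otherwise $d\ge D=2T-\alpha\ge3T/2$, and so
$S\ge d-T\ge T/2$ at $z_*$. Since $S$ is Lipschitz in $z$, uniformly for $x$
near $x^0$, we have $S\ge T/4$ on a ball about $z_*$ whose radius is a fixed
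multiple of $T$. On this ball $\rho$ is bounded below by a positive constant.
Hence $\alpha\ge c_2T^k\exp(-(4/T)^8)$ with $c_2>0$, which proves
\eqref{lower}.

Every derivative of $\eta(x)=\sqrt{\tau_0}\exp(-T^{-9}/2)$ vanishes on $Z$ and
is $O(T^{-l}\eta)$ outside $Z$, for some $l$. By \eqref{lower}, $\eta$ and all
its derivatives are therefore $O(\alpha^2)$. Finally, by \eqref{laplace} and
\eqref{gibbs}, $\int\Xi\,d\gamma-\Xi(x,z_*)$ is the product of $\eta(x)$ and a
smooth function. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

We use the notation of Section~\ref{sec:setup}.

\smallskip
\emph{Step 1: the Hamiltonian.}
By the stable manifold theorem, the hyperbolic zero of $v$ has smooth local
stable and unstable manifolds, of complementary dimensions and transversal at
$0$. Choose coordinates $z=(z^+,z^-)$ in which these are the $z^+$-subspace and
the $z^-$-subspace, respectively. We identify $z^\sigma$, for
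$\sigma\in\{+,-\}$, with the corresponding point of its subspace. If a subspace
is trivial, all terms carrying its sign are omitted below.

On the $z^\sigma$-subspace put $h^\sigma=\sigma(H-H_0)$, and let $v^\sigma$ and
$b^\sigma$ be $\sigma$ times the $z^\sigma$-components of $v$ and $b$. The
Jacobian $A$ of $v^\sigma$ at zero is Hurwitz, so there is $P>0$ with
$PA+A^TP<0$. Replace $z^\sigma$ by $(\lambda P)^{1/2}z^\sigma$. This does not
change the pairing $(b^\sigma)^Tv^\sigma$ of a covector with a vector, which
vanishes to second order at zero. For large $\lambda$, therefore,
\eqref{contr} holds near zero. Lemma~\ref{lem:env} now provides
$T^\sigma,\alpha^\sigma,\beta^\sigma,\gamma^\sigma,\nu^\sigma$. The function
$w^\sigma$ of that lemma is $\sigma$ times the $z^\sigma$-component of $w_z$.
Since $v$ is tangent to the subspace, we have
$(w^\sigma)^Tv^\sigma=w_z^Tv(z)$ on it.

For $\epsilon\in(0,1]$ define
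\[
\Delta=\tfrac12(\arctan T^--\arctan T^+),\qquad
m^\sigma=\frac{\epsilon}{2\beta^\sigma(1+(T^\sigma)^2)},\qquad
m^0=1-\sum_\sigma m^\sigma(1+|\nu^\sigma|).
\]
By Lemma~\ref{lem:env}(a) these functions are smooth, with $m^\sigma>0$ and
$m^0\ge0$. Hence
\[
\mu=m^0\delta_0+\sum_\sigma m^\sigma(\gamma^\sigma+\nu^\sigma)
\]
is a probability measure. We regard its five components as carried by disjoint
copies of their supports. Since $\nabla_xh^\sigma=\sigma(p_z-p_0)$, part (a)
also gives
\[
\nabla(H_0+\epsilon\Delta)
=p_0+\sum_\sigma m^\sigma\int(p_z-p_0)\,d(\gamma^\sigma+\nu^\sigma)
=\int p_z\,d\mu=:p .
\]

If $f(x)+g(x)u=0$ for some $u$, then \eqref{basic} and the dissipativity of
$K_z$ give $w_z^Tv(z)\le0$ for all $z$. By Lemma~\ref{lem:env}(b), this forces
$T^+(x)=T^-(x)=0$. As $T^\pm\ge0$, both $\Delta$ and $\nabla\Delta$ vanish
at $x$.

It remains to find a smooth dissipative $K_i$ satisfying \eqref{goal}. These
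conditions are convex in $K_i$. By a partition of unity, it therefore suffices
to construct $K_i$ in a chart around an arbitrary point $x^0$.

\smallskip
\emph{Step 2: the case $T^+(x^0)+T^-(x^0)>0$.}
Apply Lemma~\ref{lem:avg} with $q=1$, $\zeta=1$ and $X=Y_z$. By
Lemma~\ref{lem:env}(a), $L$ is smooth. By part (b), $M=\int w_z^Tv\,d\mu>0$ near
$x^0$. Eliminating the single auxiliary index gives a smooth $K_i$.

\smallskip
\emph{Step 3: the case $T^+(x^0)=T^-(x^0)=0$.}
Let $z_*^\sigma$ be given by Lemma~\ref{lem:env}(c), and put
$\xi=(z_*^+,z_*^-)\in\R^k$. By Hadamard's lemma,
$v^\sigma(z_*^\sigma)=A^\sigma z_*^\sigma$ and
$b^\sigma(z_*^\sigma)=B^\sigma z_*^\sigma$, where $A^\sigma(x)$ and
$B^\sigma(x)$ are smooth and, at $x^0$, equal the Jacobians of $v^\sigma$ and
$b^\sigma$ at zero. At $z=z_*^\sigma$, the $z^\sigma$-components of $w_z$ and
$v(z)$ are then
\begin{equation}\label{comp}
-\sigma(I+B^\sigma)z_*^\sigma\qquad\text{and}\qquad\sigma A^\sigma z_*^\sigma,
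\end{equation}
while the other component of $v(z)$ is zero. Again by Hadamard's lemma,
$Y_{z_*^\sigma}-Y_0$ is a smooth matrix times $z_*^\sigma$. Together with
\eqref{comp}, this shows that both components of $w_0$ are smooth matrices
times $\xi$. Consequently there are smooth matrices $X^0(x)$ and $X^\sigma(x)$
with
\[
Y_0=X^0\xi,\qquad Y_{z_*^\sigma}=X^\sigma\xi .
\]
We take the third block row of $X^0$ to be zero. In the second and third block
rows $W^\sigma,V^\sigma$ of $X^\sigma$, we use \eqref{comp} for the
$z^\sigma$-components, and we take the remaining rows of $V^\sigma$ to be zero.
Then the only nonzero block of $(W^\sigma)^TV^\sigma$ is the diagonal block
$-(I+B^\sigma)^TA^\sigma$ belonging to $z^\sigma$. By \eqref{zb}, its symmetric
part is positive definite at $x^0$, and hence near $x^0$.

Apply Lemma~\ref{lem:avg} with $\zeta=(\xi,1,1)$, and label the last two indices
by $+$ and $-$. Take $X=[\,X^0\ \ 0\ \ 0\,]$ on $\delta_0$, and
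\begin{align*}
X&=[\,X^+\quad Y_z-Y_{z_*^+}\quad0\,]\ \text{ on }\gamma^+,&
X&=[\,0\quad Y_z\quad0\,]\ \text{ on }\nu^+,\\
X&=[\,X^-\quad0\quad Y_z-Y_{z_*^-}\,]\ \text{ on }\gamma^-,&
X&=[\,0\quad0\quad Y_z\,]\ \text{ on }\nu^- .
\end{align*}
Then $X\zeta=Y_z$, and $M$ and $L$ are smooth. By Lemma~\ref{lem:env}(b) and
(c), the contributions to $M$ are as follows.
\begin{itemize}
\item The component $\delta_0$ contributes nothing.
\item The component $\gamma^\sigma$ contributes $m^\sigma(W^\sigma)^TV^\sigma$
in position $(\xi,\xi)$, and $O((\alpha^\sigma)^2)$ in the positions
$(\xi,\sigma)$, $(\sigma,\xi)$ and $(\sigma,\sigma)$.
\item The component $\nu^\sigma$ contributes only in position
$(\sigma,\sigma)$, and there at least $m^\sigma\alpha^\sigma$.
\end{itemize}
Since $\alpha^\pm(x^0)=0$, it follows that near $x^0$, for some $c_0>0$,
\[
\sym M\ge\Lambda:=c_0\diag(I_k,\alpha^+,\alpha^-).
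\]

Write $\I^\sigma=\I(\alpha^\sigma)$, and let $\I^+\I^-$ be the ideal of finite
sums of products $\phi^+\phi^-$ with $\phi^\sigma\in\I^\sigma$. The matrix $L$
has the following property.
\begin{itemize}
\item[($*$)] The entries in row $\sigma$ and column $\sigma$ belong to
$\I^\sigma$, and the entries in positions $(+,-)$ and $(-,+)$ belong to
$\I^+\I^-$.
\end{itemize}
For $M$ this follows from Lemma~\ref{lem:env}(c), the two mixed entries being
zero. For the integral term, write column $\sigma$ of $\Gamma$ as
$\psi^\sigma-\bar\psi^\sigma$. Here $\psi^\sigma$ is column $\sigma$ of the
stacked matrix $(\Pi,W)$, and $\bar\psi^\sigma$ is column $\sigma$ of
$(\int\Pi\,d\mu,0)$. The vector $\psi^\sigma$ is zero except on $\gamma^\sigma$
and $\nu^\sigma$, and on $\gamma^\sigma$ it vanishes at $z=z_*^\sigma$. By
Lemma~\ref{lem:env}(c), the integral of $\psi^\sigma$ times any function that
is smooth on each component has entries in $\I^\sigma$. In particular, so does
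$\bar\psi^\sigma$, which is independent of $z$. This proves the first assertion
in ($*$). For the second, expand
$\int(\psi^+-\bar\psi^+)^TK_z(\psi^--\bar\psi^-)\,d\mu$. The term containing
both $\psi^+$ and $\psi^-$ vanishes, since they live on different components.
The other three terms belong to $\I^+\I^-$. The entry $(-,+)$ is treated in the
same way.

We now eliminate the auxiliary indices, as in Section~\ref{sec:elim}. First
eliminate the $\xi$-block, which is invertible near $x^0$. The result, again
denoted by $L$, is smooth and satisfies \eqref{L} and ($*$). Next, eliminate
the index $+$ where $\alpha^+>0$. Where $\alpha^+=0$, its row and column vanish
by ($*$), and we delete it. The remaining entries become
\[
L_{ll'}-L_{l+}L_{+l'}/L_{++},
\]
with the fraction read as zero where $\alpha^+=0$. As $L_{++}\le-c_0\alpha^+$,
they are smooth by Lemma~\ref{lem:quot}. If $l$ or $l'$ is the index $-$, then
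by ($*$) the fraction is a sum of terms $(\phi_1^+\phi_2^+/L_{++})\phi^-$ with
$\phi_1^+,\phi_2^+\in\I^+$ and $\phi^-\in\I^-$. By the same lemma, these terms
belong to $\I^-$. Thus the new row and column $-$ belong to $\I^-$, and their
diagonal entry is at most $-c_0\alpha^-$. The index $-$ can therefore be removed
in the same way. What remains is a smooth dissipative $K_i$ satisfying
\eqref{goal} near $x^0$. \qed

\subsection{Consequences for networks}

Since \eqref{rank} is invariant under feedback, the network has an admissible
equilibrium if and only if every subsystem has one. Combining
Theorem~\ref{thm} with Proposition~\ref{prop:loop} gives the following
nonlinear version of the block diagonalization in \cite{vds16}.

\begin{corollary}
Suppose that the network \eqref{net} has an admissible equilibrium. Then it is
IOHD if and only if all of $\Sigma_1,\dots,\Sigma_N$ are IOHD. In that case it
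has a global IOHD representation with structure matrix
$\diag(K_1(x_1),\dots,K_N(x_N))$ and Hamiltonian
\[
H_1(x_1)+\dots+H_N(x_N)-\Psi\bigl(C_1(x_1),\dots,C_N(x_N)\bigr).
\]
\end{corollary}

\begin{remark}
The properties of $H_0$ that are used in stability analysis carry over to
$H_0+\epsilon\Delta$. Lower boundedness and compactness of sublevel sets are
preserved because $\Delta$ is bounded. Suppose that $H_0$ has compact sublevel
sets and attains its minimum only at one equilibrium state, with positive
definite Hessian. Then the same holds for $H_0+\epsilon\Delta$ for small
$\epsilon$, since $\Delta$ and $\nabla\Delta$ vanish at that state.
\end{remark}

\section{Counterexamples}\label{sec:ex}

In this section we show that the hypothesis of Theorem~\ref{thm} cannot be
dropped. Both examples concern the positive feedback interconnection of two
systems. By Proposition~\ref{prop:loop}, it is IOHD whenever the product is.

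In both examples $\Sigma_1$ has state $(y_1,\vartheta)\in\R\times S^1$, and for
$u_1=0$ the circle $\{y_1=0\}$ is a periodic orbit that attracts all
trajectories. Such a system is not IOHD. Indeed, a Hamiltonian would be
nonincreasing along these trajectories. It would therefore be constant on the
circle and attain its minimum there. Its gradient, and hence $f_1$, would then
vanish on a periodic orbit.

The first example shows that the statement of \cite{vds16} becomes false for
nonlinear systems if minimality is understood as strong accessibility together
with observability \cite{nvds}.

\begin{example}
With $\varphi=2+\cos\vartheta$ and $\ell=y_2+s$, consider the analytic systems
\[
\Sigma_1:\ \dot y_1=\varphi\,(u_1-y_1),\quad\dot\vartheta=1-u_1,\qquad\quad
\Sigma_2:\ \dot y_2=u_2-\ell,\quad\dot s=-\ell u_2,
\]
with outputs $y_1$ and $y_2$, where $(y_2,s)\in\R^2$. Their product is
\[
\begin{bmatrix}\dot y_1\\ \dot\vartheta\\ \dot y_2\\ \dot s\end{bmatrix}
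=\begin{bmatrix}-\varphi&-1&0&0\\1&0&0&1-y_1\\0&0&-1&-\ell\\
0&y_1-1&\ell&0\end{bmatrix}
\begin{bmatrix}y_1-u_1\\0\\-u_2\\1\end{bmatrix},
\]
which is IOHD with Hamiltonian $\frac12y_1^2+s$ and $R=\diag(\varphi,0,1,0)$.
By the argument above, $\Sigma_1$ is not IOHD.

The functions $y_1$, $L_{g_1}y_1=\varphi$, $L_{g_1}^2y_1=\sin\vartheta$, $y_2$
and $L_{f_2}y_2=-\ell$ separate points, and their differentials span every
cotangent space. Furthermore, with $\tilde f_1=f_1+g_1$ and
$\tilde f_2=f_2+\ell g_2$,
\[
[\tilde f_1,[g_1,\tilde f_1]]=-\varphi^3\frac{\partial}{\partial y_1},\qquad
[g_2,[g_2,\tilde f_2]]=-\bigl(1+(\ell-1)^2\bigr)\frac{\partial}{\partial s}.
\]
Together with $g_1$ and $g_2$, these vector fields span every tangent space.
Hence the product is observable and satisfies the observability and strong
accessibility rank conditions everywhere. Output feedback preserves these
properties, so the interconnection is minimal.

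Both subsystems have equilibria. Those of $\Sigma_1$ are given by $y_1=u_1=1$
and have controllable linearizations. Those of $\Sigma_2$ are given by
$\ell=u_2=0$, and the only uncontrollable eigenvalue of their linearizations is
zero.
\end{example}

The second example shows that no other point of the imaginary axis can be
exempted from \eqref{rank}.

\begin{example}
For $\omega>0$, consider
\[
\Sigma_1:\ \dot y_1=u_1-y_1,\quad\dot\vartheta=\omega,\qquad\quad
\Sigma_2:\ \dot y_2=u_2-y_2,\quad\dot s_1=-\omega s_2,\quad\dot s_2=\omega s_1 .
\]
The system $\Sigma_2$ is linear, and its uncontrollable eigenvalues are
$\pm\mathrm{i}\omega$. Let $h=s_1\cos\vartheta+s_2\sin\vartheta$. In the
coordinates $(\vartheta,s_1,s_2)$, the vectors $r_1=\omega(1,-s_2,s_1)^T$ and
$r_2=(0,\cos\vartheta,\sin\vartheta)^T$ satisfy $r_1^T\nabla h=0$ and
$r_2^T\nabla h=1$. Hence, in the coordinates $(y_1,y_2,\vartheta,s_1,s_2)$, the
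product is IOHD with
\[
H=\tfrac12(y_1^2+y_2^2)+h,\qquad K=\diag(-I_2,\ r_1r_2^T-r_2r_1^T).
\]
Again, $\Sigma_1$ is not IOHD.
\end{example}

\section{Conclusions and outlook}

The converse result of \cite{vds16} extends to nonlinear networks of the form
\eqref{net}, globally and with smooth data, as soon as the network has one
equilibrium whose linearization has no uncontrollable eigenvalue on the
imaginary axis. The subsystems can then be described so that they interact only
through the term $\Psi$ in the Hamiltonian. The hypothesis is not necessary for
an individual network, but the examples show that the general statement fails
without it, even for minimal analytic systems.

Two questions are not settled here. The first is whether the result extends to
the general IOHD systems of \cite{vds11}, which may have feedthrough and need
not be affine in the input. The second is whether the skew-symmetric parts of
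the matrices $K_i$ can be chosen to satisfy the Jacobi identity when that of the
network does. The averaging used in our proof gives no control over this
identity.

\end{document}
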